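# Non-contrastive Self-supervision with a Directly Set Predictor Learns but Does Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

DirectPred and DirectCopy replace the trained predictor of BYOL by a function of the correlation matrix of the embeddings. Their theory describes the fixed point reached by training when the data covariances commute. We prove that in general there is no such fixed point. Under weight decay, every fixed point has rank at most one. This holds almost surely for a linear encoder on a finite sample, and for generic data and decay coefficients in deep nonlinear encoders. Training must therefore collapse or move forever.

For linear encoders we identify the motion. With small weight decay and almost any initialization, the encoder learns the leading canonical features and rotates them at a constant angular velocity, which we compute. Finally, we correct the predictor so that stop-gradient training becomes an exact gradient flow for every smooth architecture. For arbitrary covariances and weight decay, the features it keeps are the leading modes of a quadratic eigenvalue problem.

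## 1 Introduction

Non-contrastive self-supervised learning (nc-SSL) trains an encoder to predict the embedding of one view of an input from another view (Grill et al., 2020; Chen & He, 2021). A stop-gradient on the target means that the update is not the gradient of the prediction loss. So it is unclear whether training converges and what it learns.

Directly set predictors have given some of the clearest answers. Tian et al. (2021) found that a linear predictor aligns with the correlation matrix $F$ of its inputs, and proposed setting it to $F^{1/2}$ (DirectPred). Wang et al. (2021) studied the family $F^\alpha$, called DirectSet($\alpha$), and introduced the case $\alpha=1$ (DirectCopy). They proved convergence to a multiple of the projection onto the invariant features, with weight decay deciding which features survive.

Their proof uses white data and identity initialization, so all the matrices involved commute. One would expect general data to have a similar fixed point that is only harder to compute. We show that it does not, even for a finite sample from their own model.

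**Main Contributions.** First, we prove that DirectSet($\alpha$) with weight decay generically has **no fixed point of rank two or more**. Theorem 1 treats linear encoders, and Theorem 2 treats nonlinear encoders of any depth. Both hold for every $\alpha$ and are unaffected by the step size, momentum or a moving-average target.

Second, we show how a linear encoder learns without a fixed point. For general covariances and small weight decay, almost every trajectory approaches a rigid rotation of the leading canonical features (Theorem 3). The representation kernel converges, while the time average of the weights generically has rank at most one. In the model of Wang et al., the weights also rotate, and $O(d/\hat\epsilon^2)$ samples give the kernel to accuracy $\hat\epsilon$ at all large times (Theorem 4).

Third, we derive a corrected predictor, DirectGrad, which needs no eigen-decomposition. With it, stop-gradient training converges for smooth deep networks. We determine the rank and the directions of the learned last layer exactly, for arbitrary covariances, width and weight decay (Theorem 5).

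**Organization.** Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 analyzes DirectSet($\alpha$), Section 5 presents DirectGrad, and Section 6 concludes. The proofs are in Appendices A–E, and Appendix F states the standard results they use.

## 2 Related Works

**Non-contrastive methods:** Linear analyses commonly assume isotropic or simultaneously diagonalizable covariances (Tian et al., 2021; Tang et al., 2023; Littwin et al., 2024). Halvagal et al. (2023) and Zhuo et al. (2023) study closed-form predictors mode by mode. De Melo Costa et al. (2026) linearize at the collapsed point. For a trained predictor, Ponce et al. (2026) prove that the update is in general not a gradient. In the linear case they also obtain full-rank equilibria for small weight decay, after perturbing the data. Directly set predictors thus differ from the trained predictors they imitate.

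Arbel et al. (2026) prove convergence to canonical correlation subspaces with a ridge-regression predictor. They also propose an explicit objective whose gradient is computed with two matrices held fixed. Their flow and penalty are defined in function space, which corresponds to $A=I$ below. The obstruction studied here is absent in that case.

**Ideas used from elsewhere:** Tao et al. (2022) related the DirectPred gradient to contrastive gradients. For $\alpha=1$, our function $\mathcal L$ is a shifted spectral contrastive loss (HaoChen et al., 2021). Drift along group orbits is classical in equivariant dynamics (Field, 1980; Krupa, 1990), and differs from the noise-driven drift of Pashakhanloo & Koulakov (2023). Maximizing over an auxiliary matrix is familiar from similarity matching (Pehlevan et al., 2018). The ordering of real quadratic eigenvalues goes back to Duffin (1955).

**Comparison with Wang et al. (2021):** Their finite-sample theorem places one iterate near the population solution, using polynomially many samples. It makes no claim about later times and is consistent with our results. We analyze those later times, and we also treat non-commuting data, random initialization and nonlinear encoders.

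## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto $S$ is $\Pi_S$, the orthogonal group is $\mathrm O(k)$, and $[X,Y]=XY-YX$. The number of negative eigenvalues of a symmetric matrix $X$ is $n_-(X)$. "Almost every" and "null" refer to Lebesgue measure.

### 3.2 DirectSet($\alpha$)

The encoder is $f(x)=W\phi_\theta(x)$, with a backbone $\phi_\theta(x)\in\mathbb R^d$ and a linear head $W\in\mathbb R^{k\times d}$. A *linear encoder* has $\phi(x)=x$; any frozen backbone reduces to this case. For two views $x_1,x_2$, put

$$A=\mathbb E\,\phi(x_1)\phi(x_1)^\top,\qquad C=\mathbb E\,\phi(x_2)\phi(x_1)^\top,$$

$$F=WAW^\top,\qquad H=WCW^\top,\qquad N=WW^\top,\qquad G=W^\top W .$$

We take the views to be exchangeable, so $C$ is symmetric and $-A\preceq C\preceq A$. The only exception is the one-sided empirical loss in Theorems 1 and 4.

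As in the analysis of Wang et al., the loss is the unnormalized error $\frac12\mathbb E\|Pf(x_1)-\mathrm{StopGrad}(f(x_2))\|^2$, and no gradient passes through the predictor $P$. DirectSet($\alpha$) sets

$$P=F^\alpha/\kappa+\epsilon I,\qquad \alpha>0,\quad \epsilon\ge0,$$

where $\kappa$ is $1$, $\|F^\alpha\|$ or $\|F^\alpha\|_F$, and $P=\epsilon I$ if $F=0$. For any symmetric $P$ and weight decay $\eta>0$, the head evolves by

$$\dot W=-P^2WA+PWC-\eta W. \tag{1}$$

A *fixed point* is a point at which the updates of $W$ and $\theta$ vanish. Suppose full-batch training with a constant step size converges to a nonzero representation. Then the limit is a fixed point, even if one uses momentum or moving averages of the target and of $F$.

## 4 Theoretical Analysis of DirectSet($\alpha$)

### 4.1 The Fixed-Point Equation

The central object is the matrix polynomial

$$Q(p)=p^2A-pC+\eta I .$$

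**Lemma 1.** *Let $P$ be symmetric and let the right side of (1) vanish.*

1. *In an orthonormal basis where $P=\mathrm{diag}(p_i)$, the rows of $W$ satisfy $w_i^\top Q(p_i)=0$.*
2. *If $C$ is symmetric, then $[P,\,PF+FP-H]=0$.*
3. *If in addition $P$ is given by DirectSet($\alpha$), then $[F,N]=0$.*

*Proof.* The first claim is (1) read row by row. Multiplying (1) by $W^\top$ gives $P^2F-PH+\eta N=0$. Subtracting the transpose gives the second claim. For DirectSet($\alpha$) we have $[P,F]=0$, hence $[P,H]=0$, hence $[P,N]=0$. Finally, $P$ and $F$ have the same eigenspaces. ∎

So the rows of a fixed point must be null vectors of $Q$. In an eigenbasis of $F$ they must also be $A$-orthogonal. These two requirements are compatible when $A$ and $C$ commute. We now show that generically they are not.

### 4.2 Linear Networks

**Assumption 1 (Finite sample).** $B\ne\{0\}$ is a subspace of $\mathbb R^d$. The triples $(x^{(i)},\,x_1^{(i)}-x^{(i)},\,x_2^{(i)}-x^{(i)})$, $i\le n$, are independent and have a density on $\mathbb R^d\times B\times B$. The matrices $A,C$ are empirical moments, either one-sided or symmetrized over the two views, and $\Sigma=\frac1n\sum_i x^{(i)}x^{(i)\top}$.

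**Theorem 1.** *Suppose Assumption 1 holds, $n\ge d+1$ and $\eta>0$. Let $M$ be $A$ or $\Sigma$. Almost surely, there is no $W$ of rank at least two and symmetric $P$ commuting with $WMW^\top$ for which the right side of (1) vanishes.*

The choice $M=A$ covers DirectSet($\alpha$), simultaneously for all $\alpha,\epsilon$ and normalizations. The choice $M=\Sigma$ covers the simplified algorithm analyzed by Wang et al.

The theorem also applies to a trained predictor. At an equilibrium of rank at least two, such a predictor is never both symmetric and aligned with $F$. The proof is in Appendix A.

### 4.3 Deep Nonlinear Networks

A trained backbone changes $A$ and $C$, so it might find features that satisfy the conditions of Lemma 1. The next theorem shows that generically it cannot stop at such features.

**Assumption 2 (Augmentation graph).** There are $n$ possible views, with a fixed positive marginal $\mu\in\mathbb R^n$. The law of $(x_1,x_2)$ is a matrix $\pi$ in

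$$\mathcal G=\{\pi=\pi^\top:\ \pi_{ab}>0,\ \pi\mathbf 1=\mu\}.$$

Collect the features of all views in $\Phi(\theta)\in\mathbb R^{d\times n}$, where $\theta\in\mathbb R^q$. With $D=\mathrm{diag}(\mu)$, we have $A=\Phi D\Phi^\top$ and $C=\Phi\pi\Phi^\top$.

**Assumption 3 (Backbone).**

1. $\Phi$ and the Jacobian used in back-propagation are definable in an o-minimal structure containing the real exponential.
2. The features are centered: $\Phi\mu=0$.
3. For each feature there is a set of parameters whose multiplication by any $s>0$ multiplies that feature by $s$ and leaves the other features unchanged.

The first condition covers networks built from linear layers, convolutions, ReLU, GELU, attention, and layer or full-batch normalization. The second amounts to subtracting the mean of the output. The third holds if the last hidden layer is a ReLU layer or has trainable gains.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold. Fix $\alpha$, $\epsilon$, the normalization and the weight decay $\eta>0$ of the head. Let $\theta_j$ have weight decay $\eta_j$. For all $(\pi,\eta_1,\dots,\eta_q)$ outside a closed null subset of $\mathcal G\times(0,\infty)^q$, every fixed point of DirectSet($\alpha$) has $\operatorname{rank}W\le1$.*

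The theorem does not decide any one choice of coefficients, such as $\eta_j\equiv\eta$. It shows that if fixed points of higher rank exist there, an arbitrarily small perturbation removes all of them. The proof, in Appendix B, is a dimension count.

### 4.4 Rotation of the Learned Features

We now describe what a linear encoder does instead of converging. Let $A\succ0$. Define the canonical correlations $\tau_1\ge\dots\ge\tau_d$ and canonical directions $u_j$ by

$$Cu_j=\tau_jAu_j,\qquad u_i^\top Au_j=\delta_{ij}.$$

The features $u_j^\top x$ are ordered from the most to the least invariant.

**Theorem 3.** *Let $P=F^\alpha+\epsilon I$ with $\alpha,\epsilon>0$. Suppose $\tau_1>\dots>\tau_r>\epsilon$ and $\tau_j<\epsilon$ for $j>r$. Put $m=\min(k,r)$. Let $\bar W$ have rows $(\tau_j-\epsilon)^{1/(2\alpha)}u_j^\top$ for $j\le m$, and zero rows otherwise.*

*For every sufficiently small $\eta>0$ there are a matrix $W_\eta=\bar W+O(\eta)$ of rank $m$ and a skew-symmetric matrix $\Omega$, both supported on the first $m$ output coordinates, with the following properties.*

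1. *For almost every $W(0)$ there is $R\in\mathrm O(k)$ such that $W(t)-Re^{t\Omega}W_\eta\to0$ exponentially.*
2. *With $P$ and $N$ evaluated at $W_\eta$ and restricted to these coordinates, $\Omega$ is the unique solution of*
$$\Omega NP+PN\Omega=\eta\,[P,N]. \tag{2}$$
3. *For almost every $(A,C)$ and all sufficiently small $\eta$, $\operatorname{rank}\Omega=2\lfloor m/2\rfloor$. Along the trajectories of part 1, $\frac1T\int_0^TW(t)\,dt$ then tends to zero if $m$ is even and to a rank-one matrix if $m$ is odd.*

For $m=2$, in an eigenbasis of $P$, the angular velocity is

$$\Omega_{12}=\eta\,\frac{(p_1-p_2)N_{12}}{p_1N_{11}+p_2N_{22}} .$$

It is nonzero when the two learned features have different predictor eigenvalues and their weight vectors are not orthogonal.

Rotation leaves the kernel $f(x)^\top f(x')$ unchanged. A linear probe fitted to a single checkpoint is therefore unaffected, but averaging checkpoints over a long time destroys the representation. The proof is in Appendix C.

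### 4.5 Sample Complexity at All Large Times

In Theorem 3 the weight decay is small and $\epsilon$ selects the features. Rotation also occurs in the regime of Wang et al., where weight decay selects them. Put $g_\pm=(1\pm\sqrt{1-4\eta})/2$.

**Theorem 4.** *Let $\mathbb R^d=S\oplus B$ be an orthogonal decomposition with $2\le r=\dim S<d$. Draw $n$ inputs $x\sim\mathcal N(0,I)$, each with two independent views from $\mathcal N(x,\sigma^2\Pi_B)$. Run (1) on the empirical loss with $P=W\Sigma W^\top$ and $W(0)=\delta I$. Suppose $\frac1{4(1+\sigma^2)}<\eta<\frac14$ and $\delta>\sqrt{g_-}$.*

*There are $K,c>0$, depending only on $\sigma,\eta,\delta$, such that the following holds for $n\ge Kd$ with probability at least $1-2e^{-d}$. There are a matrix $W_*$ of rank exactly $r$ and a skew-symmetric $\Omega$ with $\Omega W_*\neq0$ such that*

$$\|W(t)-e^{t\Omega}W_*\|\le Ke^{-ct}\quad(t\ge0),\qquad \|W_*^\top W_*-g_+\Pi_S\|\le K\sqrt{d/n}.$$

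The kernel thus converges and is close to the population kernel, while the weights have no limit. The proof is in Appendix D.

## 5 DirectGrad: A Predictor That Converges

By Lemma 1, a symmetric predictor must commute with $PF+FP-H$ at any fixed point. DirectSet($\alpha$) enforces commutation with $F$ instead. We build in the required relation by defining **DirectGrad** through the linear equation

$$P=\epsilon I+PF+FP-H,\qquad \tfrac12<\epsilon<1. \tag{3}$$

Write $\vartheta=(W,\theta)$. On the set $\mathcal D=\{\vartheta: F\prec\frac12I\}$, the right side of (3) is a contraction in $P$. So $P$ is unique and symmetric, and it can be computed by iterating (3). Any initialization lies in $\mathcal D$ once the head is scaled down.

Define

$$\mathcal J(\vartheta)=\max_{P=P^\top}\Big\{\tfrac12\operatorname{tr}(P^2F-PH)-\tfrac14\|P-\epsilon I\|_F^2\Big\}+\tfrac\eta2\|\vartheta\|^2. \tag{4}$$

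**Theorem 5.** *Suppose either that the encoder is linear and the data have finite second moments, or that there are finitely many views and $\Phi$ is $C^2$ and definable. Run the stop-gradient flow with predictor (3) and any weight decay $\eta>0$ on all parameters, starting in $\mathcal D$.*

1. *The flow is exactly $\dot\vartheta=-\nabla\mathcal J(\vartheta)$. It stays in $\mathcal D$ and converges.*
2. *If $\mathcal J<-j(1-\epsilon)^2/4$ at some time, then $\operatorname{rank}F>j$ at all later times and in the limit.*
3. *Let $Q$ be formed from the limiting backbone, and put $r=n_-(Q(\epsilon))$ and $m=\min(k,r)$. Then $\det Q$ has exactly $r$ roots $\lambda_1\ge\dots\ge\lambda_r$ in $(\epsilon,\infty)$, each counted $\dim\ker Q(\lambda)$ times. For almost every initialization the limit has rank $m$, and after a rotation of the output,*
$$P=\mathrm{diag}(\lambda_1,\dots,\lambda_m,\epsilon,\dots,\epsilon),\qquad Q(\lambda_i)w_i=0\ \ (i\le m),\qquad w_i=0\ \ (i>m).$$

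For a linear encoder, this determines what is learned from the data alone. For a trained backbone, it determines the head in terms of the limiting backbone. It does not assert that this backbone is globally optimal. The proof is in Appendix E.

**The weight decay threshold for general data:** The inequality $w^\top Q(\epsilon)w<0$ can be written as

$$\tfrac12\mathbb E\big(w^\top\phi(x_1)-w^\top\phi(x_2)\big)^2+\tfrac\eta\epsilon\|w\|^2<(1-\epsilon)\,\mathbb E\big(w^\top\phi(x_1)\big)^2 .$$

The first term is the variance of the feature under augmentation. A wide enough head keeps exactly as many features as the largest dimension of a subspace on which this inequality holds.

In the population model of Wang et al., take $\eta$ as in Theorem 4, $\frac12<\epsilon<g_+$ and $k\ge\dim S$. Theorem 5 and (3) then give

$$W^\top W\to\frac{g_+-\epsilon}{2g_+-1}\,\Pi_S$$

from almost every initialization in $\mathcal D$.

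## 6 Conclusion

The fixed points used to explain DirectPred and DirectCopy depend on a commutation relation that generic data violate. For linear encoders, in the two regimes we analyzed, these methods still learn: the kernel converges while the weights rotate. A predictor that satisfies the correct relation makes stop-gradient training a gradient flow and gives an exact threshold for arbitrary data.

Our results concern the squared loss and full-batch dynamics, and we have not tested DirectGrad experimentally. The long-time motion of DirectSet($\alpha$) remains open for trained backbones, and for general data with large weight decay.

## A Proof of Theorem 1

We construct a polynomial in the samples that vanishes whenever a solution of rank at least two exists. We then show that this polynomial is not identically zero.

**The polynomial.** Almost surely $A,M\succ0$. Let $z_1,\dots,z_{2d}$ be the complex roots of $\det Q(z)$, and put

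$$\mathcal R=\prod_{a\ne b}\operatorname{tr}\big(\operatorname{adj}Q(z_a)\;M\;\operatorname{adj}Q(z_b)^\top\big).$$

This is a polynomial in the roots and in the entries of $A,C,M$, and it is symmetric in the roots. The leading coefficient of $\det Q$ is $\det A$. Hence $(\det A)^L\mathcal R$ is a polynomial in the samples for some integer $L$.

Suppose $(W,P)$ is a solution with $\operatorname{rank}W\ge2$. Diagonalize $P$ and $WMW^\top$ simultaneously. By Lemma 1 there are nonzero rows $w_1,w_2$ with $w_i^\top Q(p_i)=0$ and $w_1^\top Mw_2=0$. In particular, these rows are linearly independent.

If $p_1=p_2$, then $Q(p_1)$ has corank at least two and its adjugate vanishes. If $p_1\ne p_2$, then $\operatorname{adj}Q(p_i)=a_iw_i^\top$ for some vectors $a_i$, possibly zero. The corresponding factor is $(w_1^\top Mw_2)(a_2^\top a_1)=0$. In both cases $\mathcal R=0$.

**A sample with $\mathcal R\ne0$.** Choose $0\neq b\in B$. Choose $\Sigma\succ0$ with distinct eigenvalues, none equal to $4\eta$, and with no eigenvector orthogonal to $b$. Realize $\Sigma$ with $d$ samples having $x_1=x_2=x$. Add one sample with $x=x_2=0$ and $x_1$ a suitable multiple of $b$, and set the remaining samples to zero. Then

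$$C=\Sigma,\qquad A=\Sigma+bb^\top .$$

At $b=0$ the roots solve $z(1-z)=\eta/\lambda_i(\Sigma)$, so all $2d$ are distinct. Shrink $b$ so that they remain distinct. For each root $z$, the symmetric matrix $Q(z)$ then has corank one. Its adjugate is a nonzero multiple of $ww^\top$, where $Q(z)w=0$.

Since $Q(0)$ and $Q(1)$ are positive definite, $z\notin\{0,1\}$. With $\zeta=\eta/(z(1-z))$, the equation $Q(z)w=0$ reads

$$(\Sigma-\zeta I)w=\frac z{1-z}\,(b^\top w)\,b .$$

Our choice of $\Sigma$ excludes $b^\top w=0$, so we normalize $b^\top w=1$. Take another root $z'$, with corresponding $w'$ and $\zeta'$. Pairing each equation with the other vector and subtracting gives

$$(\zeta'-\zeta)\,w^\top w'=\frac z{1-z}-\frac{z'}{1-z'}\ne0 .$$

Thus $w^\top w'\ne0$. The scalar polynomial $t\mapsto w^\top Q(t)w'$ has nonzero constant term and vanishes at $z$ and $z'$. Therefore

$$w^\top Aw'=\frac{\eta\,w^\top w'}{zz'}\ne0,\qquad w^\top\Sigma w'=(z+z')\,w^\top Aw'.$$

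Every root has positive real part, because $\bar w^\top Q(z)w=0$ has the form $az^2-cz+e=0$ with $a,c,e>0$. So $w^\top\Sigma w'\neq0$ as well.

Each factor of $\mathcal R$ is a nonzero multiple of $(w^\top Mw')(w^\top w')$, and hence $\mathcal R\ne0$. A nonzero polynomial on $(\mathbb R^d\times B\times B)^n$ vanishes only on a null set. ∎

## B Proof of Theorem 2

We use the dimension theory of Lemma 2 throughout. With $J(\theta)$ the Jacobian of $\Phi$, the backbone equations are

$$\Gamma_j+\eta_j\theta_j=0,\qquad \Gamma=J(\theta)^\top\big[W^\top P^2W\Phi D-W^\top PW\Phi\pi\big]. \tag{5}$$

Replacing $W$ by $RW$, with $R\in\mathrm O(k)$, replaces $P$ by $RPR^\top$. So $\Gamma$, and the vanishing of (1), depend on $W$ only through $G$. When (1) vanishes, the rows of $W$ lie in $E=\operatorname{range}\Phi=\operatorname{range}A$, because $\eta>0$.

Fix $I\subseteq\{1,\dots,q\}$ and integers $e\ge m\ge2$. Let $Z$ be the definable set of triples $(\theta,G,\pi)$ such that $\theta$ has support $I$, $\dim E=e$, $\operatorname{rank}G=m$, and (1) vanishes. We claim that

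$$\dim Z\le|I|+\dim\mathcal G-1. \tag{6}$$

For fixed $\theta$, the positive semidefinite matrices of rank $m$ with range in $E$ form a connected analytic manifold. Its dimension is $h=me-m(m-1)/2$.

**Step 1: for fixed $(\theta,G)$, the admissible $\pi$ have dimension at most $\dim\mathcal G-h$.** The matrices $A$ and $P$ do not depend on $\pi$. Also, $P$ is injective on $\operatorname{range}W=\operatorname{range}F$. So the difference $X$ of two admissible graphs satisfies $W\Phi X\Phi^\top=0$.

The tangent space of $\mathcal G$ consists of the symmetric $X$ with $X\mathbf 1=0$. Since $\Phi\mu=0$ and $\mu\notin\mathbf 1^\perp$, the matrix $\Phi$ maps $\mathbf 1^\perp$ onto $E$. Hence $X\mapsto\Phi X\Phi^\top$ maps this tangent space onto the symmetric matrices with range in $E$. Those annihilated by $W$ have codimension $\binom{e+1}2-\binom{e-m+1}2=h$.

**Step 2: if $A$ is not scalar on $E$, the admissible $G$ have dimension at most $h-1$.** Lemma 1 gives $FN=NF$, and hence $GAG^2=G^2AG$. Choose orthonormal $v_1,\dots,v_m\in E$ with $v_1^\top Av_2\neq0$. For $G=\sum_i i\,v_iv_i^\top$,

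$$v_1^\top(GAG^2-G^2AG)v_2=2\,v_1^\top Av_2\ne0 .$$

So the admissible $G$ lie in the zero set of a polynomial that does not vanish identically on the manifold.

**Step 3: the $\theta$ for which $A$ is scalar on $E$ have dimension at most $|I|-1$.** Otherwise they contain an open subset of $\mathbb R^I$. Pick $\theta$ in this subset, and let $y_j^\top$ be the rows of $\Phi D^{1/2}$.

The matrix $\sum_jy_jy_j^\top$ has the same nonzero eigenvalues as $A$. So it is a multiple of a projection of rank $e\ge2$. Rescale a nonzero feature $j$ by a factor $s\ne1$ close to $1$. This adds $(s^2-1)y_jy_j^\top$, which changes exactly one of the $e$ equal eigenvalues. The new parameter still lies in the open subset, a contradiction.

**Conclusion.** By Steps 2 and 3, the admissible pairs $(\theta,G)$ have dimension at most $|I|+h-1$. Step 1 now gives (6).

At a fixed point, (5) forces $\eta_j=-\Gamma_j/\theta_j$ for $j\in I$. So the parameters $(\pi,\eta_1,\dots,\eta_q)$ that admit a fixed point of this type lie in a definable image of $Z\times\mathbb R^{q-|I|}$. This image has dimension at most $\dim\mathcal G+q-1$, so its closure is null. There are finitely many choices of $(I,e,m)$. ∎

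## C Proof of Theorem 3

Define the $\mathrm O(k)$-invariant function

$$\mathcal L(W)=\frac{\operatorname{tr}F^{1+\alpha}}{2+2\alpha}+\frac\epsilon2\operatorname{tr}F-\frac12\operatorname{tr}H .$$

Then $\nabla\mathcal L=PWA-WC$, so (1) reads

$$\dot W=-P\,\nabla\mathcal L(W)-\eta W,\qquad P\succeq\epsilon I. \tag{7}$$

Write $W=VU^\top$ with $U=(u_1,\dots,u_d)$, so that $F=VV^\top$. For $\beta>0$, the matrix $(VV^\top)^\beta V$ is a block of $\chi\!\left(\begin{smallmatrix}0&V\\V^\top&0\end{smallmatrix}\right)$, where $\chi(s)=|s|^{2\beta}s$ is $C^1$. It is therefore $C^1$ in $V$, with derivative given by the divided differences of $\chi$ (Bhatia, 1997, §V.3). Taking $\beta=\alpha$ and $\beta=2\alpha$ shows that $\mathcal L$ is $C^2$ and the field (7) is $C^1$.

**Step 1: the critical orbits.** Put $\nu_j=\tau_j-\epsilon$, and $s_j=\nu_j^{1/(2\alpha)}$ for $j\le r$. The critical points of $\mathcal L$ solve $F^\alpha V=V\operatorname{diag}(\nu_j)$.

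In an eigenbasis of $F$ the rows of $V$ are orthogonal, and each nonzero row is $\pm s_je_j^\top$ for some $j\le r$. So the critical set consists of finitely many orbits $\mathcal M_J$, indexed by the sets $J\subseteq\{1,\dots,r\}$ with $|J|\le k$.

Take the representative with rows $s_je_j^\top$, and label these rows by $j\in J$. The divided-difference formula splits the Hessian in $V$ as follows.

| Entries of the perturbation | Hessian |
|---|---|
| $(j,j)$ with $j\in J$ | $2\alpha\nu_j$ |
| row $i\in J$, column $j\notin J$ | $\nu_i-\nu_j$ |
| zero row, column $j\notin J$ | $-\nu_j$ |
| zero row, column $j\in J$ | $0$ |
| $(i,j)$ and $(j,i)$ with $i\ne j$ in $J$ | a $2\times2$ block of trace $(\nu_i-\nu_j)\frac{s_i^2+s_j^2}{s_i^2-s_j^2}>0$ |

In the last case, the diagonal entries are $a-\nu_j$ and $a-\nu_i$, where $a=(s_i^2\nu_i-s_j^2\nu_j)/(s_i^2-s_j^2)$. The block annihilates the infinitesimal rotation of rows $i$ and $j$, so its other eigenvalue is positive.

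The directions in the fourth case are also infinitesimal rotations, and the first three cases have nonzero eigenvalues. So the kernel of the Hessian is exactly the tangent space of $\mathcal M_J$. The second and third cases show that there is a negative eigenvalue if and only if $J\ne\{1,\dots,m\}$.

At $\eta=0$, the linearization of (7) on $\mathcal M_J$ is $-P\,\nabla^2\mathcal L$. It is similar to $-P^{1/2}(\nabla^2\mathcal L)P^{1/2}$, which has the inertia of $-\nabla^2\mathcal L$. Thus Lemma 3 applies to each $\mathcal M_J$. Let $U_J(\rho)$ be the open $\rho$-neighborhood of $\mathcal M_J$ in the Frobenius norm. Fix $\rho$ so small that these neighborhoods are disjoint and the lemma holds in each.

**Step 2: every trajectory eventually stays in one $U_J(\rho)$.** This is a standard argument for perturbed gradient systems (cf. Carvalho & Langa, 2009). Since $H\preceq F$,

$$\tfrac12\tfrac d{dt}\|W\|_F^2\le-\operatorname{tr}\big((P^2-P)F\big).$$

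The right side tends to $-\infty$ as $W\to\infty$. So every trajectory enters and remains in a closed ball that does not depend on $\eta$. Let $c(\rho')>0$ be the minimum of $\|\nabla\mathcal L\|_F$ on this ball outside $\bigcup_JU_J(\rho')$.

Given $\rho'<\rho/2$, for small enough $\eta$ we have, outside these smaller neighborhoods,

$$\dot{\mathcal L}\le-\tfrac\epsilon2\|\nabla\mathcal L\|_F^2,\qquad\|\dot W\|_F\le K\|\nabla\mathcal L\|_F,$$

with $K$ independent of $\rho'$. In particular, a trajectory cannot avoid $\bigcup_JU_J(\rho')$ forever. Also, crossing from distance $\rho/2$ to distance $\rho$ from $\mathcal M_J$ lowers $\mathcal L$ by at least $\Delta=\epsilon\rho\,c(\rho/2)/(4K)$.

Choose $\rho'$ so that $\mathcal L$ varies by at most $\Delta/2$ on each $U_J(\rho')$. Consider a trajectory that visits $U_J(\rho')$, leaves $U_J(\rho)$, and next enters some $U_{J'}(\rho')$. It has lowered $\mathcal L$ by at least $\Delta/2$. Since $\mathcal L$ is bounded on the ball, this happens only finitely often.

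**Step 3: the attractor is a rotating orbit.** Suppose $J\ne\{1,\dots,m\}$. By Lemma 3, the points whose forward orbits stay in $U_J(\rho)$ form a null set. Its preimages under the integer-time maps of the flow are null, since these maps are $C^1$ local diffeomorphisms. So almost every trajectory exponentially approaches a trajectory in the perturbed manifold $\mathcal M'$ near $\mathcal M=\mathrm O(k)\bar W$.

The manifold $\mathcal M'$ is the largest invariant set in an $\mathrm O(k)$-invariant neighborhood, so it is $\mathrm O(k)$-invariant. Orbit dimension is lower semicontinuous. Hence each group orbit in $\mathcal M'$ has dimension $\dim\mathcal M'$ and is a union of components. The group permutes the components transitively, as it does those of $\mathcal M$. So $\mathcal M'$ is a single orbit.

The matrices whose last $k-m$ rows vanish form an invariant subspace. On it, (7) is the same system with $k=m$. Applying the argument there gives a flow-invariant $\mathrm O(m)$-orbit, which must lie in $\mathcal M'$. Let $W_\eta$ be its point closest to $\bar W$. For small $\eta$ it has rank $m$.

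The velocity at $W_\eta$ is tangent to this orbit, so it equals $\Omega W_\eta$ for a skew-symmetric $m\times m$ matrix $\Omega$. By equivariance, the trajectories in $\mathcal M'$ are $Re^{t\Omega}W_\eta$.

Along them $\mathcal L$ is constant, so (7) gives $\epsilon\|\nabla\mathcal L\|_F\le\eta\|W\|_F$. The Hessian is nondegenerate in the directions normal to $\mathcal M$, so $W_\eta=\bar W+O(\eta)$. This proves part 1.

**Step 4: the angular velocity.** Restrict to the first $m$ coordinates. Multiply the identity $\Omega W=-P^2WA+PWC-\eta W$ by $P^{-1}$ on the left and by $W^\top$ on the right:

$$P^{-1}(\Omega+\eta I)N=H-PF .$$

The right side is symmetric, so $(\Omega+\eta I)NP=PN(\eta I-\Omega)$. This is (2). Both $NP$ and $PN$ have positive spectrum, so this Sylvester equation has a unique solution. This proves part 2.

**Step 5: the generic rank.** As $\eta\to0$, the matrix $\Omega/\eta$ tends to the solution $\Omega_1$ of

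$$\Omega_1N_0P_0+P_0N_0\Omega_1=[P_0,N_0],$$

where $P_0=\mathrm{diag}(\tau_1,\dots,\tau_m)$ and $(N_0)_{ij}=s_is_ju_i^\top u_j$. The solution is a rational function of $N_0$. For $N_0=I+tX$ with $X$ symmetric,

$$(\Omega_1)_{ij}=t\,\frac{\tau_i-\tau_j}{\tau_i+\tau_j}X_{ij}+O(t^2).$$

The linear term can be any skew-symmetric matrix. So $\Omega_1$ has rank $2\lfloor m/2\rfloor$ for all $N_0$ outside a proper algebraic set.

Parametrize the data diffeomorphically by $A^{-1}$ and $T=A^{-1/2}CA^{-1/2}$. Fix $T$, with orthonormal eigenvectors $y_j$. Then $(N_0)_{ij}=s_is_j\,y_i^\top A^{-1}y_j$ is a surjective linear function of the symmetric matrix $A^{-1}$. By Fubini's theorem, $\Omega_1$ has maximal rank for almost every $(A,C)$. The same then holds for $\Omega$ when $\eta$ is small.

Finally, the time average of $e^{t\Omega}$ tends to the projection onto $\ker\Omega$. Within $\mathbb R^m$ this kernel has dimension $m-2\lfloor m/2\rfloor$. Since $W_\eta$ has range $\mathbb R^m$, part 3 follows. ∎

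## D Proof of Theorem 4

Constants depend only on $\sigma,\eta,\delta$ and may change from line to line. Put $g=g_+$ and $A_0=I+\sigma^2\Pi_B$.

Each sample is a fixed linear image of a standard Gaussian vector in $\mathbb R^{3d}$. By Lemma 5, with probability at least $1-2e^{-d}$,

$$\|\Sigma-I\|,\ \|C-I\|,\ \|A-A_0\|\le\xi:=K\sqrt{d/n}.$$

The flow has the form

$$\dot W=W\Lambda(G),\qquad\dot G=G\Lambda(G)+\Lambda(G)^\top G,\qquad\Lambda(G)=-(\Sigma G)^2A+\Sigma GC-\eta I.$$

The first equation shows that the rank is constant along trajectories.

**Convergence of the kernel.** The population field for $G$ is $-G^3A_0-A_0G^3+2G^2-2\eta G$. Since $\eta=g-g^2$, it vanishes at $G_0=g\Pi_S$. Its linearization $L$ at $G_0$ multiplies the $SS$, $SB$ and $BB$ blocks by

$$-2g(2g-1),\qquad-\sigma^2g^2,\qquad-2\eta,$$

respectively. All three numbers are at most $-\lambda$ for some $\lambda>0$. Let $|X|$ be the largest spectral norm of a block of $X$. Then $|X|\le\|X\|\le2|X|$ and $|e^{tL}X|\le e^{-\lambda t}|X|$.

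Write the empirical field as $L(G-G_0)+\mathcal E(G)$. It is a matrix polynomial of fixed degree. So $|\mathcal E(G_0)|\le K\xi$, and $\mathcal E$ is $K(\rho+\xi)$-Lipschitz on the ball $|G-G_0|\le\rho\le1$.

Choose $\rho$, and then $\xi$, so that this Lipschitz constant is at most $\lambda/2$ and $|\mathcal E(G_0)|\le\lambda\rho/4$. By variation of constants, the ball is forward invariant and the flow contracts it at rate $\lambda/2$. It therefore contains a unique equilibrium $G_*$, and $|G_*-G_0|\le K\xi$.

The trajectory from $G_0$ has rank $r$ and tends to $G_*$. So $G_*\succeq0$ has rank at most $r$. For small $\xi$ it has $r$ eigenvalues of size at least $g/2$, so its rank is exactly $r$.

The population trajectory from $\delta^2I$ is scalar on $S$ and on $B$, and it converges to $G_0$ (Wang et al., 2021, Theorem 1). It comes within $\rho/2$ of $G_0$ at a time independent of $d$. By Grönwall's inequality, the empirical trajectory stays within $K\xi$ of it until that time. So it enters the ball, and $\|G(t)-G_*\|\le Ke^{-\lambda t/2}$.

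**Rotation of the weights.** Write $G_*=E^\top E$ with $E\in\mathbb R^{r\times d}$. Let $E^+$ be the pseudo-inverse, so that $EE^+=I$ and $\|E^+\|\le K$. Put $\Lambda_*=\Lambda(G_*)$ and $\Omega_0=E\Lambda_*E^+$.

Multiplying $G_*\Lambda_*+\Lambda_*^\top G_*=0$ on the left by $(E^+)^\top$ gives $E\Lambda_*=-\Omega_0^\top E$. Multiplying this on the right by $E^+$ shows that $\Omega_0$ is skew-symmetric. So $E\Lambda_*=\Omega_0E$.

Let $Y=WE^+$. Then

$$\|W-YE\|^2=\|W(I-E^+E)\|^2\le\|G-G_*\|,$$

and therefore $\dot Y=Y\Omega_0+O(e^{-ct})$. So $Ye^{-t\Omega_0}$ converges exponentially to some $Y_*$. Since $Y^\top Y\to I$, we have $Y_*^\top Y_*=I$.

Both bounds now hold with $W_*=Y_*E$ and $\Omega=Y_*\Omega_0Y_*^\top$. Finally, $\Omega W_*=W_*\Lambda_*$ is the right side of (1) at a point of rank $r\ge2$. By Theorem 1 it is almost surely nonzero. ∎

## E Proof of Theorem 5

**Step 1: gradient structure.** On $\mathcal D$, the expression in braces in (4) is a strictly concave quadratic in $P$. Its stationarity condition is (3). So $P$ is a rational function of $(F,H)$, and $\mathcal J$ is $C^2$ and definable.

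For fixed symmetric $P$, exchangeability gives

$$\nabla_\vartheta\,\tfrac12\operatorname{tr}(P^2F-PH)=\mathbb E\big[D_\vartheta f(x_1)^\top P\,\big(Pf(x_1)-f(x_2)\big)\big].$$

The right side is the gradient of the prediction loss with the stop-gradient in place. Since $P$ is stationary in (4), its dependence on $\vartheta$ contributes nothing to $\nabla\mathcal J$. Hence $\dot\vartheta=-\nabla\mathcal J$.

Let $v$ be a unit top eigenvector of $F$. In (4), substitute $P=\epsilon I+svv^\top$, use $H\preceq F$, and optimize over $s\ge0$. This gives

$$\mathcal J\ge-\frac{\epsilon k}4+\frac{(2\epsilon-1)^2\|F\|^2}{4(1-2\|F\|)}+\frac\eta2\|\vartheta\|^2 .$$

So the sublevel sets of $\mathcal J$ are compact subsets of $\mathcal D$. Lemma 4 now proves part 1.

For part 2, substitute the matrix $P$ that equals $I$ on $\operatorname{range}F$ and $\epsilon I$ on $\ker F$. Since $-F\preceq H\preceq F$, this gives $\mathcal J\ge-(1-\epsilon)^2\operatorname{rank}(F)/4$. The claim follows because $\mathcal J$ does not increase.

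**Step 2: counting roots.** On $\ker A$ we have $C=0$ and $Q=\eta I$. On $\operatorname{range}A$, for $p'>p\ge\epsilon$,

$$Q(p')-Q(p)=(p'-p)\big((p+p')A-C\big)\succ0 .$$

So each ordered eigenvalue of $Q(p)$ on this subspace is strictly increasing in $p$. Also $Q(1)\succ0$. Hence

$$n_-(Q(p))=\sum_{p'>p}\dim\ker Q(p')\qquad(p\ge\epsilon). \tag{8}$$

At $p=\epsilon$ this is the stated count of roots.

**Step 3: critical points.** The matrix $X=P-\epsilon I$ solves the Lyapunov equation

$$X(\tfrac12I-F)+(\tfrac12I-F)X=2\epsilon F-H\succeq0 .$$

Since $\frac12I-F\succ0$, we get $P\succeq\epsilon I$.

At a critical point, rotate the output so that $P=\mathrm{diag}(p_1\ge\dots\ge p_k)$. Put $B_{ij}=(p_i+p_j)A-C$. Lemma 1 and (3) give

$$Q(p_i)w_i=0,\qquad w_i^\top B_{ij}w_j=(p_i-\epsilon)\,\delta_{ij}. \tag{9}$$

Each $w_i$ lies in $\operatorname{range}A$, where $B_{ii}\succ0$. So $w_i=0$ exactly when $p_i=\epsilon$.

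If $v^\top W=0$, then (3) gives $v^\top(P-\epsilon I)v=0$. So the nonzero rows are linearly independent. With $\ell_i=\#\{j:p_j>p_i\}$, equation (8) now yields

$$\ell_i\le n_-(Q(p_i))\qquad\text{for all }i. \tag{10}$$

**Step 4: strict inequality in (10) gives negative curvature.** Perturb the rows $w_i$ by vectors $\Delta_i$, keeping $\theta$ fixed. At fixed $P$, the first-order change in $PF+FP-H$ is

$$E_{ij}(\Delta)=\Delta_i^\top B_{ij}w_j+\Delta_j^\top B_{ij}w_i .$$

If $E(\Delta)=0$, the solution of (3) does not change to first order. In that case

$$\nabla^2\mathcal J[\Delta,\Delta]=\sum_i\Delta_i^\top Q(p_i)\Delta_i. \tag{11}$$

Let each $\Delta_i$ range over the negative spectral subspace of $Q(p_i)$. This gives $\sum_in_-(Q(p_i))$ free parameters. Impose $E_{ij}=0$ for all pairs with $p_i\ne p_j$. These are $\sum_i\ell_i$ linear conditions. If (10) is strict for some $i$, there is a nonzero solution, and it makes the right side of (11) negative.

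It remains to cancel the entries $E_{ij}$ with $p_i=p_j$. Those with $p_i=p_j=\epsilon$ already vanish, because $w_i=w_j=0$. For $p_i>\epsilon$, replace $\Delta_i$ by

$$\Delta_i-\frac1{2(p_i-\epsilon)}\sum_{j:\,p_j=p_i}E_{ij}(\Delta)\,w_j .$$

By (9), this cancels the entries with $p_i=p_j$ and leaves the others equal to zero. The added vectors lie in $\ker Q(p_i)$, so the right side of (11) is unchanged. The Hessian of $\mathcal J$ therefore has a negative eigenvalue.

**Step 5: conclusion.** By Lemma 4, almost every trajectory converges to a point where equality holds in (10) for all $i$. Take $i=k$. Then the $p_j$ exceeding $p_k$ exhaust the roots exceeding $p_k$, with their multiplicities.

If $p_k=\epsilon$, these are all $r$ roots and the remaining rows vanish. If $p_k>\epsilon$, then $p_k$ is itself a root. By linear independence, it occurs among the $p_j$ at most $\dim\ker Q(p_k)$ times, so $p_i=\lambda_i$ for all $i\le k$. In both cases the limit has the stated form and rank $\min(k,r)$. ∎

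## F Technical Tools

**Lemma 2** (van den Dries, 1998, Chapter 4). *Definable sets have a dimension with the following properties.*

- *It agrees with the usual dimension on definable manifolds.*
- *Definable maps do not increase it, and the dimension of a finite union is the maximum of the dimensions.*
- *If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.*
- *A definable subset of a definable manifold with empty interior has smaller dimension, and its closure is null in that manifold.*

**Lemma 3** (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1). *Let $X_0$ be a $C^1$ vector field on $\mathbb R^n$ and $\mathcal M$ a compact smooth manifold of zeros. Suppose that at each point of $\mathcal M$, $DX_0$ has $n-\dim\mathcal M$ eigenvalues off the imaginary axis, $u$ of them with positive real part. Let $U$ be a sufficiently small tubular neighborhood of $\mathcal M$. For every field $X$ sufficiently $C^1$-close to $X_0$ near $\overline U$:*

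- *The largest invariant subset of $U$ is a $C^1$ manifold $\mathcal M'$. It is a graph over $\mathcal M$ and tends to $\mathcal M$ as $X\to X_0$.*
- *The points whose forward orbits stay in $U$ lie in a $C^1$ manifold of codimension $u$. Each such orbit approaches an orbit in $\mathcal M'$ exponentially.*

**Lemma 4** (Kurdyka, 1998; Lee et al., 2019, applied to the time-one map). *Let $\mathcal J$ be a definable $C^2$ function on an open subset of $\mathbb R^n$, with compact sublevel sets. Every trajectory of $-\nabla\mathcal J$ converges to a critical point. For almost every initial point, the Hessian at the limit is positive semidefinite.*

**Lemma 5** (Vershynin, 2010, Corollary 5.35). *Let $n\ge p$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$.*
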